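\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Us}{\mathcal{U}}
\newcommand{\As}{\mathcal{A}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Fqcf}{\mathcal{F}^{\rm qcf}}
\newcommand{\Lqcf}{L_F^{\rm qcf}}
\newcommand{\Eqcl}{\E^{\rm qcl}}
\newcommand{\Eqnl}{\E^{\rm qnl}}
\newcommand{\Eav}{\E^{\rm av}}

\begin{document}

\title[Energy Splittings for the Force-based QC Approximation]{Energy Splittings for the Force-based Quasicontinuum Approximation: Convergence up to the Critical Strain in One Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The force-based quasicontinuum (QCF) equations are commonly solved by repeatedly minimizing a hybrid energy under a corrective dead load. Dobson, Luskin and Ortner proposed to use the quasi-nonlocal (QNL) energy for this purpose, since it has no ghost forces and has the correct critical strain. We analyze this iteration for an uncoarsened chain with next-nearest neighbor pair potential $\phi$, linearized about a uniform strain $F$ with $\phi''(2F)<0$ and elastic modulus $A_F>0$. It diverges whenever $A_F\le\frac12|\phi''(2F)|$. Neither damping nor a fixed symmetric blending of the energy keeps its spectral radius bounded below one as $A_F\to0$.

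We then change one term of the QNL energy at each interface. The new energy also has no ghost forces and the correct critical strain, and its iteration has spectral radius less than $1/4$ for all $A_F>0$, all system sizes, and all atomistic regions of at least five atoms. We prove local nonlinear versions of the divergence and convergence results at stable equilibria that are nearly uniform around the interfaces. For interactions of range $R$ with $\phi''(rF)\le0$, $2\le r\le R$, we construct an energy whose damped, linearized iteration has spectral radius bounded below one in terms of $R$ alone.
\end{abstract}

\maketitle

\section{Introduction}

Atomistic-to-continuum methods keep an atomistic model near a defect and use a cheaper continuum model elsewhere. In the force-based quasicontinuum (QCF) approximation, each atom takes its force from the model of the region in which it lies. The resulting equations
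\begin{equation}\label{qcf}
-\Fqcf(y)=f
\end{equation}
are free of ghost forces, but they do not come from an energy \cite{DLa}. They can nevertheless be solved with a minimization code. One chooses a hybrid energy $\E$ and computes
\begin{equation}\label{split}
\nabla\E(y^{(n+1)})=f+g(y^{(n)}),\qquad g(y):=\Fqcf(y)+\nabla\E(y),
\end{equation}
by minimizing $\E$ under the dead load $f+g(y^{(n)})$. We call \eqref{split} the \emph{splitting} based on $\E$. Since these methods are used to locate instabilities, it is natural to ask for which energies the splitting converges all the way to the critical strain $F_*$ of the lattice, and how fast.

\subsection{Known results on splittings}
For a chain with next-nearest neighbor potential $\phi$ at uniform strain $F$, set
\[
A_F:=\phi''(F)+4\phi''(2F),\qquad c_F:=-\phi''(2F),\qquad \kappa:=A_F/c_F .
\]
The elastic modulus $A_F$ vanishes at $F_*$, so $\kappa$ measures the distance to the instability.

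The splitting based on the original quasicontinuum energy is the ghost force correction of Shenoy et al.\ \cite{Shenoy}. Dobson and Luskin \cite{DLa,DLb} proved that it is a contraction when the nearest neighbor interaction is dominant; at a uniform strain, the condition in \cite[Theorem 3.1]{DLb} reads $\kappa>17$. The iteration breaks down before $F_*$, because the Hessian of that energy loses positivity at some $\kappa\in[\frac12,1]$ \cite{DLO,LO}. Luskin and Ortner \cite{LO} showed that a damped iteration based on the local (Cauchy--Born) energy converges for all $F<F_*$, but its rate tends to one as $\kappa\to0$. So does the rate in the bounds for preconditioned GMRES in \cite{DLO,DOS}.

The quasi-nonlocal (QNL) energy of Shimokawa et al.\ \cite{QNL} has no ghost forces and is stable exactly up to $F_*$. For these reasons Dobson, Luskin and Ortner \cite[Section 1.2]{DLO} recommended it for \eqref{split}, as a way to combine reliable detection of instabilities with the accuracy of QCF. The linearized QNL and QCF operators even have the same spectrum, as conjectured in \cite{DLO} and proved in \cite{DOS,LO}. To our knowledge, however, the convergence of the QNL splitting has not been analyzed.

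\subsection{Outline}
Section~\ref{sec:model} introduces the model. In Section~\ref{sec:qnl} we compute the spectrum of the linearized QNL splitting. It converges if and only if $\kappa$ exceeds a threshold between $0.5$ and $0.562$, and for $\kappa\le1-1/\sqrt2$ it diverges for every damping parameter. We also show that every fixed symmetric blending of the QNL energy, with any damping, has spectral radius at least $1-C\kappa$.

Section~\ref{sec:av} contains the main result. We replace the last atomistic term of the QNL energy at each interface by twice the same term, evaluated with the \emph{average} of the first two continuum strains. The spectral radius then becomes at most $c_F/\phi''(F)<1/4$ for all $\kappa>0$. We know of no earlier splitting whose rate stays bounded below one as $F\to F_*$.

Section~\ref{sec:nonlinear} treats the nonlinear iteration near stable equilibria that are nearly uniform around the interfaces, but may vary rapidly elsewhere. Section~\ref{sec:range} gives a damped version of the linear result for finite range interactions.

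\section{Quasicontinuum Energies and Their Splittings}\label{sec:model}

\subsection{Notation}
We use the setting of \cite{DLO}. A deformation is a vector $y=(y_j)_{j=-N}^N$ with prescribed end values and positive strains $y'_\ell=(y_\ell-y_{\ell-1})/\eps$, where $\eps=1/N$. The uniform deformation is $y^F_j=Fj\eps$. The displacement space $\Us=\{u:u_{\pm N}=0\}$ is identified with $\R^{2N-1}$. Gradients and Hessians refer to the inner product $\langle u,v\rangle=\eps\sum_ju_jv_j$. The norms of $\Us^{0,p}$, $\Us^{1,p}$ and $\Us^{2,p}$ are the $\eps$-weighted $\ell^p$ norms of $u$, $u'$ and $u''$, where $u''_j=(u'_{j+1}-u'_j)/\eps$.

For $1\le K\le N-2$, the atomistic region is $\As=\{-K,\dots,K\}$, and $\Cs$ is the set of the remaining interior sites. We write $\chi$ for multiplication by the indicator function of $\As$, $\delta_j$ for the unit vectors, and $\rho$ for the spectral radius. The matrix $\Delta$ on $\Us$ is $(\Delta u)_j=2u_j-u_{j-1}-u_{j+1}$, and $\Delta_\As$ is its principal submatrix on $\As$. To a displacement $u$ we associate its strain jumps
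\[
w_j:=u'_j-u'_{j+1},\qquad\text{that is,}\qquad w=\eps^{-1}\Delta u .
\]

\subsection{The QCF approximation}
Let $\phi\in C^3(0,\infty)$. The local energy is $\Eqcl(y)=\eps\sum_\ell[\phi(y'_\ell)+\phi(2y'_\ell)]$. Following \cite{DLa,DLb}, we write the atomistic energy, up to terms in the two end bonds, as
\[
\E^{\rm a}(y)=\Eqcl(y)+\eps\sum_{|\ell|<N}\psi(y'_\ell,y'_{\ell+1}),\qquad
\psi(a,b):=\phi(a+b)-\tfrac12\phi(2a)-\tfrac12\phi(2b).
\]
The QCF force $\Fqcf_j$ equals $-(\nabla\E^{\rm a})_j$ for $j\in\As$ and $-(\nabla\Eqcl)_j$ for $j\in\Cs$.

The function $\psi$ and its gradient vanish on the diagonal $a=b$, and its Hessian at $(F,F)$ is the quadratic form $c_F(a-b)^2$. Hence the linearization of $-\Fqcf$ at $y^F$ is
\begin{equation}\label{Lqcf}
\Lqcf u=c_F\eps^{-1}(\kappa+\chi\Delta)w .
\end{equation}
This representation, and the corresponding one for QNL below, are due to Dobson, Ortner and Shapeev \cite[Proposition 1]{DOS}. We call $F$ \emph{subcritical} if $c_F>0$ and $A_F>0$, and we assume this in Sections \ref{sec:model}--\ref{sec:av}. Note that $\phi''(F)=c_F(\kappa+4)$.

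\subsection{Hybrid energies}
The blended QNL energy of Van Koten and Luskin \cite{VKL}, with weights $\beta_\ell\ge0$, is
\[
\E^\beta(y)=\Eqcl(y)+\eps\sum_\ell\beta_\ell\,\psi(y'_\ell,y'_{\ell+1}).
\]
The QNL energy $\Eqnl$ is the case in which $\beta$ is the indicator function of $\As$. For $K\ge2$ we introduce the \emph{averaged} energy
\begin{equation}\label{Eav}
\begin{split}
\Eav(y):={}&\Eqcl(y)+\eps\sum_{|\ell|\le K-1}\psi(y'_\ell,y'_{\ell+1})\\
&+2\eps\,\psi\Big(y'_K,\frac{y'_{K+1}+y'_{K+2}}2\Big)
+2\eps\,\psi\Big(y'_{-K+1},\frac{y'_{-K}+y'_{-K-1}}2\Big).
\end{split}
\end{equation}
It differs from $\Eqnl$ only in the last two terms.

Since $\nabla\psi=0$ on the diagonal, all these energies satisfy $\nabla\E(y^F)=0$; that is, they have no ghost forces. Their Hessians $P$ at $y^F$ have the form
\begin{equation}\label{P}
\langle Pu,u\rangle=A_F\|u\|_{\Us^{1,2}}^2+c_F\,\eps\,w^TBw,
\qquad Pu=c_F\eps^{-1}(\kappa+\Delta B)w,
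\end{equation}
with a positive semidefinite matrix $B$ that does not depend on $F$. For $\E^\beta$ we have $B=\operatorname{diag}(\beta)$, and for $\Eav$ we have
\begin{equation}\label{Bav}
B=\sum_{|j|\le K-1}\delta_j\delta_j^T+2d_+d_+^T+2d_-d_-^T,\qquad d_\pm:=\delta_{\pm K}+\tfrac12\delta_{\pm(K+1)} .
\end{equation}
If $B$ is singular, the minimum of $\langle Pu,u\rangle/\|u\|^2_{\Us^{1,2}}$ is exactly $A_F$. Thus $\Eqnl$ and $\Eav$ both lose stability precisely when $A_F$ reaches zero.

\subsection{The linearized iteration}
The splitting with damping parameter $\alpha$ is
\begin{equation}\label{damped}
\nabla\E(y^{(n+1)})=\nabla\E(y^{(n)})+\alpha\big(f+\Fqcf(y^{(n)})\big),
\end{equation}
and \eqref{split} is the case $\alpha=1$. After linearization at $y^F$, the error satisfies $e^{(n+1)}=G_\alpha e^{(n)}$ with $G_\alpha:=I-\alpha P^{-1}\Lqcf$. We write $G=G_1$. By \eqref{Lqcf} and \eqref{P}, $P^{-1}\Lqcf$ is similar to $(\kappa+\Delta B)^{-1}(\kappa+\chi\Delta)$, and $G$ acts on strain jumps as $w\mapsto\hat w$, where
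\begin{equation}\label{rec}
(\kappa+\Delta B)\hat w=Xw,\qquad X:=\Delta B-\chi\Delta .
\end{equation}

For $\Eqnl$ and $\Eav$, this map preserves even and odd vectors. To treat the two classes together, define $\omega>0$ by $2\cosh\omega=\kappa+2$, and set
\[
z:=e^{-\omega},\qquad
\zeta_k^+:=\frac{\cosh(k-1)\omega}{\cosh k\omega},\qquad
\zeta_k^-:=\frac{\sinh(k-1)\omega}{\sinh k\omega}.
\]
Then $\kappa=(1-z)^2/z$.

\begin{lemma}\label{lem}
Let $k\ge2$. Then $(\kappa+2)^{-1}\le\zeta_k^-<z<\zeta_k^+<1$, and $\zeta^\pm_k\to z$ as $k\to\infty$. If $w$ is even $(+)$ or odd $(-)$ and $((\kappa+\Delta)w)_j=0$ for $|j|\le k-2$, then
\begin{equation}\label{dtn}
(\kappa+2)w_{k-1}-w_{k-2}=w_{k-1}/\zeta_k^\pm .
\end{equation}
If instead $w$ is a bounded sequence on $\mathbb Z$ with $((\kappa+\Delta)w)_j=0$ for all $j\le k-2$, then \eqref{dtn} holds with $z$ in place of $\zeta_k^\pm$.
\end{lemma}

\begin{proof}
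On $|j|\le k-1$ the vector $w$ is a multiple of $h_j=\cosh j\omega$ or $h_j=\sinh j\omega$. In the last case it is a multiple of $h_j=e^{j\omega}$ on $j\le k-1$. The relation $(\kappa+2)h_{k-1}=h_k+h_{k-2}$ gives \eqref{dtn}. Since $h_{k-2}\ge0$, it also gives the first inequality. The other assertions follow by writing $\cosh$ and $\sinh$ as exponentials.
\end{proof}

\section{Divergence of the QNL Splitting}\label{sec:qnl}

\subsection{The spectrum of the iteration}

\begin{theorem}\label{th:qnl}
Let $\E=\Eqnl$, let $1\le K\le N-2$, and let $F$ be subcritical. The nonzero eigenvalues of $G$ are the roots of
\[
\mu^2-s_\pm\mu+s_\pm=0,\qquad s_\pm:=\zeta^\pm_{K+1}/\kappa .
\]
Moreover:
\begin{enumerate}
\item[(i)] $\rho(G)<1$ if and only if $\kappa>\kappa_K$, where $\kappa_K$ does not depend on $N$ and decreases from $\kappa_1=(\sqrt{17}-3)/2$ to $1/2$ as $K\to\infty$. In particular, $\rho(G)>1$ whenever $A_F\le\frac12|\phi''(2F)|$.
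\item[(ii)] There is an $\alpha\in\R$ with $\rho(G_\alpha)<1$ if and only if $s_+<2$. This condition fails for all $\kappa\le1-1/\sqrt2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Here $B=\chi$. Let $w$ be even or odd, and let $\zeta=\zeta^\pm_{K+1}$ accordingly. For $j\ge0$, the only entries of $Xw$ that can be nonzero are
\[
(Xw)_K=w_{K+1},\qquad (Xw)_{K+1}=-w_K .
\]
By Lemma~\ref{lem}, rows $K$ and $K+1$ of \eqref{rec} read $\hat w_K/\zeta=w_{K+1}$ and $\kappa\hat w_{K+1}-\hat w_K=-w_K$. Hence
\begin{equation}\label{Mqnl}
\begin{pmatrix}\hat w_K\\ \hat w_{K+1}\end{pmatrix}
=M^{\rm qnl}(\zeta)\begin{pmatrix}w_K\\ w_{K+1}\end{pmatrix},\qquad
M^{\rm qnl}(\zeta):=\begin{pmatrix}0&\zeta\\-1/\kappa&\zeta/\kappa\end{pmatrix}.
\end{equation}
The whole vector $\hat w$ depends on $w$ only through $(w_K,w_{K+1})$. The nonzero eigenvalues of $G$ on each parity class are therefore those of $M^{\rm qnl}(\zeta)$, whose trace and determinant both equal $s=\zeta/\kappa$.

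The larger modulus of the two roots is $\sqrt s$ for $s\le4$ and $\frac12(s+\sqrt{s^2-4s})$ for $s\ge4$. It increases with $s$, and $s_-<s_+$. So $\rho(G)<1$ if and only if $s_+<1$.

The ratio $\zeta^+_{K+1}$ decreases with $\omega$, so $s_+$ decreases strictly from $\infty$ to $0$ as $\kappa$ increases. Let $\kappa_K$ be the point where $s_+=1$. For fixed $\kappa$, the number $s_+$ decreases with $K$ to $z/\kappa=z^2/(1-z)^2$, which equals $1$ at $\kappa=\frac12$. Hence $\kappa_K\downarrow\frac12$. For $K=1$, the equation $s_+=1$ is $(\kappa+1)(\kappa^2+3\kappa-2)=0$. This proves (i).

The eigenvalues $\lambda=1-\mu$ of $P^{-1}\Lqcf$ are the roots of $\lambda^2-(2-s_\pm)\lambda+1=0$, together with $\lambda=1$, which occurs because $\operatorname{rank}G\le4<2N-1$. A convergent damping exists if and only if all of them have positive real part, that is, if and only if $s_+<2$. Finally, $s_+>z/\kappa$, and $z/\kappa\ge2$ for $\kappa\le1-1/\sqrt2$.
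\end{proof}

\begin{remark}
The transpose of $T=\kappa+\chi\Delta$ is $\kappa+\Delta\chi$. So QNL preconditions $T$ by $T^T$, which explains why the eigenvalues come in pairs $\lambda,1/\lambda$. Each minimization in \eqref{split} is well posed for all $\kappa>0$, and for $f=0$ an iteration started exactly at $y^F$ stays there. What fails is convergence from nearby starting points. This is a failure of the splitting as a stationary iteration: since $\operatorname{rank}G\le4$, GMRES preconditioned by the QNL Hessian terminates in at most five steps in exact arithmetic.
\end{remark}

\subsection{Blending does not give a uniform rate}
One might try to repair the iteration by moving the QNL interface relative to the QCF interface, or by smoothing it. The next theorem covers all symmetric choices of this kind. It includes the local energy, $\beta=0$.

\begin{theorem}\label{th:blend}
Fix $N$, $K$ and weights $\beta_\ell=\beta_{-\ell}\ge0$ that vanish for $|\ell|\ge N-2$. There is a constant $C$ such that the splitting based on $\E^\beta$ satisfies
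\[
\rho(G_\alpha)\ge1-C\kappa\qquad\text{for all }\kappa>0\text{ and all }\alpha\in\R .
\]
\end{theorem}

\begin{proof}
It is enough to consider small $\kappa$. Let $\lambda$ range over the eigenvalues of $P^{-1}\Lqcf$. If $\rho=\rho(G_\alpha)<1$, then every $|\alpha\lambda|$ lies in $[1-\rho,1+\rho]$, so
\[
1-\rho\le2\min|\lambda|/\max|\lambda| .
\]
Row $N-1$ of $X$ vanishes, so $\lambda=1$ is an eigenvalue. It therefore suffices to find an eigenvalue with $|\lambda|\le C\kappa$ or with $|\lambda|^{-1}\le C\kappa$.

Let $Q$ be the restriction to $\Cs$. Let $J$ extend a vector on $\Cs$ to $\As$ by linear interpolation between the sites $\pm(K+1)$. The solution of $(\kappa+\chi\Delta)w=\kappa v$ equals $v$ on $\Cs$ and tends to $JQv$ as $\kappa\to0$. Consequently
\[
\kappa(\kappa+\chi\Delta)^{-1}(\kappa+\Delta B)\longrightarrow JQ\Delta B .
\]
The matrix on the left has the eigenvalues $\kappa/\lambda$. The limit has the same nonzero eigenvalues as $Z:=Q\Delta BJ$. If $Z$ has a nonzero eigenvalue, then some $\lambda$ satisfies $|\lambda|\le C\kappa$.

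Otherwise $\operatorname{tr}Z^2=0$. The off-diagonal entries of $Z$ are nonpositive, so every term in $\operatorname{tr}Z^2=\sum_{j,k}Z_{jk}Z_{kj}$ is nonnegative and must vanish. Since
\[
Z_{K+1,-K-1}=Z_{-K-1,K+1}=-\frac{\beta_K}{2K+2},
\]
we get $\beta_K=0$. Then $Z_{jj}=2\beta_j$ for all $j\in\Cs$, and so $\beta_j=0$ for $|j|\ge K$.

In this case the rows in $\Cs$ of both $\kappa+\Delta B$ and $\kappa+\chi\Delta$ are those of $\kappa I$. The numbers $1/\lambda$ therefore include the eigenvalues of
\[
(\kappa+\Delta_\As)^{-1}(\kappa+\Delta_\As B_\As)=B_\As+O(\kappa),\qquad B_\As=\operatorname{diag}(\beta_j)_{j\in\As}.
\]
Since $B_\As$ has a zero on its diagonal, Gershgorin's theorem gives an eigenvalue of size $O(\kappa)$.
\end{proof}

\section{Convergence of the Averaged Splitting}\label{sec:av}

The factors $1/\kappa$ in \eqref{Mqnl} have a simple origin. The QNL interface term exerts a force of relative size $c_F$ on the continuum atom $K+1$, where the stiffness is only $A_F$. The large strain jump that results is then read by the atomistic force at site $K$. The averaged term in \eqref{Eav} does not depend on $y_{K+1}$, so it exerts no force on that atom. It acts on the atom $K+2$ instead, and no atomistic force reads the strain jump there.

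\begin{theorem}\label{th:av}
Let $\E=\Eav$, let $2\le K\le N-2$, and let $F$ be subcritical. Then $G$ has exactly two nonzero eigenvalues,
\[
\mu_\pm=\frac{1-\zeta_K^\pm}{\kappa+3-2\zeta_K^\pm},\qquad\text{and}\qquad
0<\mu_+<\mu_-=\rho(G)\le\frac{|\phi''(2F)|}{\phi''(F)}<\frac14 .
\]
For every initial guess and every $n\ge2$, the errors and the residuals $r^{(n)}=\Lqcf e^{(n)}$ of the linearized splitting satisfy
\begin{gather}
\|e^{(n+1)}\|_{\Us^{k,2}}\le\rho(G)\,\|e^{(n)}\|_{\Us^{k,2}},\qquad k=0,1,2,\label{contr}\\
A_F\|e^{(n)}\|_{\Us^{2,\infty}}\le\|r^{(n)}\|_{\ell^\infty}\le3\,c_F\,\rho(G)^{n-2}\,\|e^{(0)}\|_{\Us^{2,\infty}} .\label{resid}
\end{gather}
\end{theorem}

\begin{proof}
Let $w$ be even or odd, and let $\zeta=\zeta_K^\pm$ accordingly. By \eqref{Bav}, the vector $Bw$ agrees with $w$ for $|j|\le K-1$ and vanishes for $|j|\ge K+2$, while
\[
(Bw)_K=2w_K+w_{K+1},\qquad (Bw)_{K+1}=w_K+\tfrac12w_{K+1}.
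\]
In particular, $(\Delta Bw)_{K+1}=0$. For $j\ge0$, the only entries of $Xw$ that can be nonzero are
\begin{equation}\label{Xav}
\begin{gathered}
(Xw)_{K-1}=-w_K-w_{K+1},\qquad (Xw)_K=w_K+\tfrac52w_{K+1},\\
(Xw)_{K+2}=-w_K-\tfrac12w_{K+1},
\end{gathered}
\end{equation}
and the last is absent if $K+2=N$.

Row $K+1$ of \eqref{rec} gives $\hat w_{K+1}=0$. The rows $|j|\le K-2$ allow us to apply Lemma~\ref{lem}, after which rows $K-1$ and $K$ read
\[
\hat w_{K-1}/\zeta-2\hat w_K=-w_K-w_{K+1},\qquad
(\kappa+3)\hat w_K-\hat w_{K-1}=w_K+\tfrac52w_{K+1}.
\]
Eliminating $\hat w_{K-1}$, we find that $(w_K,w_{K+1})$ is mapped to $(\hat w_K,\hat w_{K+1})$ by
\begin{equation}\label{Mav}
M^{\rm av}(\zeta):=\frac1{\kappa+3-2\zeta}\begin{pmatrix}1-\zeta&\frac52-\zeta\\0&0\end{pmatrix}.
\end{equation}
As before, $\hat w$ depends only on $(w_K,w_{K+1})$, so the nonzero eigenvalues of $G$ are $\mu_\pm$.

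With $t=1-\zeta$, the eigenvalue is $t/(\kappa+1+2t)$, which increases with $t$. Lemma~\ref{lem} gives $0<t\le(\kappa+1)/(\kappa+2)$. Hence $0<\mu_+<\mu_-\le1/(\kappa+4)=c_F/\phi''(F)$.

Now let $w^{(n)}$ be the strain jumps of the even or the odd part of $e^{(n)}$, and let $\mu=\mu_\pm$. For $n\ge1$, \eqref{Mav} gives
\[
w^{(n)}_{K+1}=0,\qquad w_K^{(n)}=\mu^{n-1}w_K^{(1)} .
\]
For $n\ge2$ it follows that $Xw^{(n)}=\mu Xw^{(n-1)}$, and hence that $w^{(n+1)}=\mu w^{(n)}$. Even and odd vectors are orthogonal in each $\Us^{k,2}$, so \eqref{contr} follows.

For the residual we use \eqref{rec} to write
\[
(\kappa+\chi\Delta)w^{(n)}=X\big(w^{(n-1)}-w^{(n)}\big).
\]
By \eqref{Xav}, the right-hand side has maximum norm $(1-\mu)\mu^{n-2}|w_K^{(1)}|$ for $n\ge2$. By \eqref{Mav},
\[
|w^{(1)}_K|\le\frac{7/2-2\zeta}{3-2\zeta}\,\|w^{(0)}\|_{\ell^\infty}\le\frac32\,\eps\,\|e^{(0)}\|_{\Us^{2,\infty}} .
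\]
Adding the two parities and using \eqref{Lqcf} gives the second inequality in \eqref{resid}. The first is the stability estimate of \cite{DLO}. It holds because $|((\kappa+\chi\Delta)w)_j|\ge\kappa|w_j|$ at a site where $|w_j|$ is largest.
\end{proof}

\begin{remark}
As $K\to\infty$, both eigenvalues tend to
\begin{equation}\label{fifth}
\rho\big(M^{\rm av}(z)\big)=\frac{z(1-z)}{1+z(1-z)}\le\frac15,
\end{equation}
and this limit tends to zero as $\kappa\to0$. The weight $2$ in \eqref{Eav} is chosen for this reason. With a weight $\theta>0$, the same computation gives an even eigenvalue that tends to $1-2/\theta$ as $\kappa\to0$.
\end{remark}

\section{Splittings for the Nonlinear QCF System}\label{sec:nonlinear}

We now consider \eqref{split} itself, near a solution $\bar y$ of \eqref{qcf} with an arbitrary load. Let $H(y)$ be the Hessian matrix of $\eps^{-1}\E$, regarded as a function of the $2N$ strains taken as independent variables. It has at most five nonzero diagonals.

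\begin{theorem}\label{th:nl}
Let $\E$ be $\Eqnl$ or $\Eav$. Let $I_0\subset(0,\infty)$ be a compact interval, let $I_1$ be a compact interval of subcritical strains, and let $\gamma>0$ and $0<\eta<\frac12$. There are an integer $m$ and constants $\delta,r>0$, $C\ge1$, depending only on $\phi,I_0,I_1,\gamma,\eta$, with the following property.

Suppose that $2m\le K<N-m$, and that $\bar y$ solves \eqref{qcf} and satisfies
\begin{enumerate}
\item[(a)] $\bar y'_\ell\in I_0$ for all $\ell$, and $H(\bar y)\ge\gamma I$;
\item[(b)] $|\bar y'_\ell-F_\pm|\le\delta$ for $|\ell\mp K|\le m$, with some $F_\pm\in I_1$.
\end{enumerate}
If $\|y^{(n)}-\bar y\|_{\Us^{1,\infty}}\le r$, then \eqref{split} has a locally unique solution $y^{(n+1)}$ near $\bar y$, which is a strict local minimizer of the loaded energy. The iteration defined in this way behaves as follows.
\begin{enumerate}
\item[(i)] If $\E=\Eav$ and $\|y^{(0)}-\bar y\|_{\Us^{1,\infty}}\le r/C$, then
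\[
\|y^{(n)}-\bar y\|_{\Us^{1,\infty}}\le C\big(\tfrac15+\eta\big)^n\|y^{(0)}-\bar y\|_{\Us^{1,\infty}}\qquad\text{for all }n .
\]
\item[(ii)] If $\E=\Eqnl$ and $A_F/c_F\le\frac12-\eta$ for $F=F_+$ or for $F=F_-$, then $\bar y$ is an unstable fixed point in the sense of Lyapunov.
\end{enumerate}
\end{theorem}

Away from the interfaces, the strain is restricted only by (a). The hypotheses hold, with a suitable $\gamma$, for any solution whose strains lie in $I_1$ and vary slowly enough from bond to bond. Indeed, $H$ is the sum of $\operatorname{diag}(A_{y'_\ell})$ and of Hessians of $\psi$, and the latter are positive semidefinite on the diagonal.

We use the following result of Demko, Moss and Smith \cite{DMS}. If a symmetric band matrix has its spectrum in $[\gamma,\gamma']\subset(0,\infty)$, then the entries of its inverse are bounded by $Cq^{|k-\ell|}$, where $C$ and $q<1$ depend only on $\gamma$, $\gamma'$ and the bandwidth.

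\begin{proof}
We call a constant \emph{uniform} if it depends only on $\phi,I_0,I_1,\gamma,\eta$.

\emph{Step 1: The dead load.} We have $g=\nabla(\E-\E^{\rm a})$ on $\As$ and $g=\nabla(\E-\Eqcl)$ on $\Cs$. Inspecting the $\psi$-terms shows that $g$ vanishes outside the eight sites $K-1\le|j|\le K+2$, and that $\eps g(y)=\Gamma(p(y))$, where
\[
p(y):=(y'_K,y'_{K+1},y'_{K+2},\,y'_{-K+1},y'_{-K},y'_{-K-1}).
\]
The map $\Gamma$, from $(0,\infty)^6$ to $\R^8$, is $C^2$ and does not depend on $N$ or $K$. Its components at each interface depend only on the three strains at that interface. Set $\bar p=p(\bar y)$.

\emph{Step 2: One minimization.} Let $\Sigma$ be the gradient of $\eps^{-1}\E$ with respect to the strains, so that $\eps(\nabla\E)_j=\Sigma_j-\Sigma_{j+1}$. For a vector $\tau$ supported on the eight sites, consider the equation
\[
\nabla\E(y)=f+g(\bar y)+\eps^{-1}\tau,\qquad y\in\bar y+\Us .
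\]
It is solved by $\bar y$ when $\tau=0$. With $v=y'-\bar y'$ and an unknown constant $\sigma$, it is equivalent to
\[
\Sigma_\ell(\bar y'+v)-\Sigma_\ell(\bar y')-\sigma=-\sum_{j<\ell}\tau_j\quad\text{for all }\ell,\qquad \operatorname{mean}v=0 .
\]
The derivative of the left-hand sides at the origin is $(v,\sigma)\mapsto(Hv-\sigma\mathbf 1,\operatorname{mean}v)$, where $H=H(\bar y)$. By (a), the spectrum of $H$ lies in a uniform interval $[\gamma,\gamma']$. Hence $H^{-1}$ is uniformly bounded on $\ell^\infty$ by \cite{DMS}, and $\operatorname{mean}(H^{-1}\mathbf 1)\ge1/\gamma'$. It follows that the derivative has a uniformly bounded inverse in the maximum norm.

The second derivative of $\Sigma$ is uniformly bounded in the same norm. The inverse function theorem now gives a locally unique solution $Y(\tau)$ on a ball of uniform radius, with first and second derivatives uniformly bounded in $\Us^{1,\infty}$. On a smaller uniform ball we have $H(Y(\tau))\ge\frac\gamma2I$, so $Y(\tau)$ is a strict local minimizer.

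The splitting is $y^{(n+1)}=Y(\Gamma(p(y^{(n)}))-\Gamma(\bar p))$. It is thus governed by the map
\[
\Phi(p):=p\big(Y(\Gamma(p)-\Gamma(\bar p))\big)
\]
in $\R^6$, which fixes $\bar p$ and is uniformly $C^2$ on a ball of uniform radius.

\emph{Step 3: The spectrum of $D\Phi(\bar p)$.} Let $M_F$ be the matrix $M^{\rm qnl}(z)$ or $M^{\rm av}(z)$ for the strain $F$. We claim that
\begin{equation}\label{claim}
\rho(D\Phi(\bar p))-\max\{\rho(M_{F_+}),\rho(M_{F_-})\}\longrightarrow0\qquad\text{as }\delta\to0,\ m\to\infty,
\end{equation}
uniformly over all $N$, $K$ and $\bar y$ that satisfy the hypotheses.

Take any sequence of such data with $\delta\to0$ and $m\to\infty$. After passing to a subsequence, $D\Phi(\bar p)$ converges to a matrix $M$, and $F_\pm$ converge to limits, which we again denote by $F_\pm$. Fix $\xi\in\R^6$, and let $v$ be the strain of $DY(0)D\Gamma(\bar p)\xi$. It is uniformly bounded in $\ell^\infty$ and satisfies
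\[
(Hv)_j-(Hv)_{j+1}=(D\Gamma(\bar p)\xi)_j .
\]
Measure the indices from $K$, and pass to a further subsequence along which $v$ converges pointwise on $\mathbb Z$. By (b), the coefficients of the equation converge to those of the uniform chain with strain $F_+$. The jumps $\hat w_j=v_j-v_{j+1}$ of the limit therefore form a bounded solution of \eqref{rec} on the infinite chain with $\As=\{j\le K\}$, with data
\[
(w_K,w_{K+1})=(\xi_1-\xi_2,\ \xi_2-\xi_3).
\]
By the last part of Lemma~\ref{lem}, the derivations of \eqref{Mqnl} and \eqref{Mav} apply with $\zeta=z$. The same argument applies at the other interface.

In terms of the surjective map $\Pi\xi:=(\xi_1-\xi_2,\xi_2-\xi_3,\xi_4-\xi_5,\xi_5-\xi_6)$, we have shown that
\[
\Pi M=(M_{F_+}\oplus M_{F_-})\Pi .
\]
If $\Pi\xi=0$, then $D\Gamma(\bar p)\xi\to0$ by the formulas for $X$, and so $M\xi=0$. The spectrum of $M$ thus consists of $0$ and the spectra of $M_{F_\pm}$. This proves \eqref{claim}.

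\emph{Step 4: Conclusion.} In case (i), \eqref{fifth} and \eqref{claim} give $\rho(D\Phi(\bar p))\le\frac15+\frac\eta2$ for suitable $\delta$ and $m$. Set $\vartheta=\frac15+\frac{3\eta}4$. The $6\times6$ matrices $D\Phi(\bar p)$ are uniformly bounded, so Cramer's rule bounds their resolvents uniformly on the circle of radius $\vartheta$. Cauchy's formula then gives $\|D\Phi(\bar p)^n\|\le C\vartheta^n$. The norm
\[
|\xi|_*:=\sup_{n\ge0}\vartheta^{-n}|D\Phi(\bar p)^n\xi|
\]
is therefore uniformly equivalent to the Euclidean norm, and $D\Phi(\bar p)$ has norm at most $\vartheta$ with respect to it. By the $C^2$ bound,
\[
|\Phi(p)-\bar p|_*\le(\tfrac15+\eta)|p-\bar p|_*
\]
on a ball of uniform radius. Since $\|y^{(n+1)}-\bar y\|_{\Us^{1,\infty}}\le C|p(y^{(n)})-\bar p|$, assertion (i) follows.

In case (ii), at one of the interfaces we have $\kappa\le\frac12-\eta$, and hence $z\ge\frac12$. There $\rho(M_F)\ge\sqrt{z/\kappa}\ge(1-2\eta)^{-1/2}$. By \eqref{claim}, $\rho(D\Phi(\bar p))>1$ for suitable $\delta$ and $m$. The principle of linearized instability for $C^2$ maps shows that $\bar p$ is an unstable fixed point of $\Phi$. Every $p$ near $\bar p$ equals $p(y^{(0)})$ for some $y^{(0)}\in\bar y+\Us$ with $\|y^{(0)}-\bar y\|_{\Us^{1,\infty}}\le C|p-\bar p|$, since one further bond can absorb the change in length. This proves (ii).
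\end{proof}

The rate in (i) does not depend on how close $I_1$ is to the critical strain. The constants $m,\delta,r,C$ may depend on it.

\section{Finite Range Interactions}\label{sec:range}

The averaging in \eqref{Eav} is an instance of a general principle: the interface energy should exert no force on the continuum atoms whose strain jumps enter the atomistic equations. We now apply this principle to a smooth pair potential of range $R\ge2$. The local energy density is $\sum_{r=1}^R\phi(rF)$, and we set
\[
A_F:=\sum_{r=1}^Rr^2\phi''(rF),\qquad c_r:=-\phi''(rF),\qquad \Lambda:=\frac{R^2(R+1)}{12}.
\]

\begin{theorem}\label{th:range}
Let $2R\le K\le N-R$. There is an energy $\E$ without ghost forces whose forces equal $\Fqcf_j$ at all sites with $\big||j|-K\big|>R$, and which has the following properties at every strain $F$ with $c_2,\dots,c_R\ge0$. Its Hessian $P$ at $y^F$ is positive definite if and only if $A_F>0$, and in that case the spectrum of $P^{-1}\Lqcf$ lies in $[\Lambda^{-1},R\Lambda]$. Consequently, if $A_F>0$, the damped splitting \eqref{damped} satisfies
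\[
\rho(G_\alpha)\le\frac{R\Lambda^2-1}{R\Lambda^2+1}\qquad\text{for }\alpha=\frac{2\Lambda}{R\Lambda^2+1}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: The QCF operator.} Put $x=4\sin^2(\xi/2)$. The Fej\'er kernel
\[
f_k(x):=\frac{\sin^2(k\xi/2)}{\sin^2(\xi/2)}
\]
is a polynomial of degree $k-1$ in $x$, and $0\le f_k\le k^2$ on $[0,4]$. Its Fourier expansion gives
\[
r^2-f_r(x)=x\,p_r(x),\qquad p_r:=\sum_{k=1}^{r-1}(r-k)f_k .
\]
The linearized atomistic operator has the symbol
\[
\eps^{-2}\sum_{r=1}^R\phi''(rF)\,xf_r(x)=\eps^{-2}x\big(A_F+xp(x)\big),\qquad p:=\sum_{r=2}^Rc_rp_r .
\]
Since $K+R\le N$, it follows that
\[
\Lqcf u=\eps^{-1}\big(A_F+\chi\Delta p(\Delta)\big)w .
\]
On $[0,4]$ we have $r-1\le p_r\le r^2(r^2-1)/12$; these constants also occur in \cite[Theorem 5.3]{LL}. With $p_0:=\sum_r(r-1)c_r$, we obtain
\begin{equation}\label{pbound}
p_0\le p\le\Lambda p_0\qquad\text{on }[0,4].
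\end{equation}

\emph{Step 2: The energy.} Let $\mathcal D=\{j:K<|j|<K+R\}$ and $\mathcal O=\Cs\setminus\mathcal D$. Let $U$ extend a vector $v$ on $\As$ by the linear ramps
\[
(Uv)_{\pm(K+i)}=(1-i/R)\,v_{\pm K},\qquad 0\le i\le R,
\]
and by zero beyond them. Then $\Delta Uv=0$ on $\mathcal D$, and $\Delta Uv=\tilde\Delta v$ on $\As$, where
\[
\tilde\Delta:=\Delta_\As-(1-1/R)\big(\delta_K\delta_K^T+\delta_{-K}\delta_{-K}^T\big).
\]
Since $v^T\tilde\Delta v=\sum_{j=-K}^{K-1}(v_{j+1}-v_j)^2+(v_K^2+v_{-K}^2)/R$, we have
\begin{equation}\label{robin}
R^{-1}\Delta_\As\le\tilde\Delta\le\Delta_\As .
\end{equation}

As in \cite{LL}, the atomistic energy is $\Eqcl$ plus the sum of the terms $\eps\psi_r(y'_{\ell+1},\dots,y'_{\ell+r})$, up to boundary terms, where
\[
\psi_r(a_1,\dots,a_r):=\phi\Big(\sum_ia_i\Big)-\frac1r\sum_i\phi(ra_i).
\]
The gradient of $\psi_r$ vanishes at uniform strain, and its Hessian there is $c_r\sum_{i<k}(a_i-a_k)^2$. This is a quadratic form in $w_{\ell+1},\dots,w_{\ell+r-1}$. On the infinite chain these forms add up to $c_rw^Tp_r(\Delta)w$, by Step 1.

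Let $\E^0$ be the energy that retains only the terms for which the sites $\ell+1,\dots,\ell+r-1$ lie in $\As$. The retained forms add up to $c_rw^TB_r^0w$ for a matrix $B_r^0$ that does not depend on $F$. Both $B_r^0$ and $Up_r(\tilde\Delta)U^T$ agree with $p_r(\Delta)$ in the rows and columns with $|j|\le K-R$, and both vanish in those with $|j|\ge K+R$. Since $p_r$ has degree $r-2$ and $K\ge2R$, neither matrix couples the two interfaces. Hence
\[
Up_r(\tilde\Delta)U^T-B_r^0=E_r^++E_r^-,
\]
where the symmetric matrix $E_r^\pm$ is supported on the indices with $|j\mp K|<R$. With $w_j=y'_j-y'_{j+1}$, define
\[
\E(y):=\E^0(y)-\frac\eps2\sum_{r=2}^R\sum_\pm\phi''(ry'_{\pm K})\,w^TE_r^\pm w .
\]
The added terms are quadratic in $w$, so $\E$ has no ghost forces. They involve only atoms within distance $R$ of $\pm K$, so the forces of $\E$ are as stated. The Hessian at $y^F$ is
\[
Pu=\eps^{-1}(A_F+\Delta B)w,\qquad B=Up(\tilde\Delta)U^T .
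\]
By \eqref{pbound} and \eqref{robin}, $B$ is positive semidefinite, and it is singular. As in \eqref{P}, $P$ is therefore positive definite if and only if $A_F>0$.

\emph{Step 3: The spectrum.} Order the sites as $\mathcal D,\As,\mathcal O$. The rows in $\mathcal D$ and the columns in $\mathcal O$ of $\Delta B$ vanish. The same is true of $\chi\Delta p(\Delta)$, because $xp(x)$ has degree at most $R-1$. So $A_F+\Delta B$ and $A_F+\chi\Delta p(\Delta)$ are both block lower triangular. Their first and last diagonal blocks equal $A_FI$, and their middle blocks are
\[
P_\As:=A_F+\tilde\Delta p(\tilde\Delta),\qquad T_\As:=A_F+\big(\Delta p(\Delta)\big)_{\As\As}.
\]
The spectrum of $P^{-1}\Lqcf$ thus consists of $1$ and the spectrum of $P_\As^{-1}T_\As$. Both middle blocks are symmetric, and \eqref{pbound} and \eqref{robin} give
\begin{align*}
A_F+R^{-1}p_0\Delta_\As&\le P_\As\le A_F+\Lambda p_0\Delta_\As,\\
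A_F+p_0\Delta_\As&\le T_\As\le A_F+\Lambda p_0\Delta_\As .
\end{align*}
Hence $\Lambda^{-1}P_\As\le T_\As\le R\Lambda P_\As$, which proves the spectral inclusion. The bound on $\rho(G_\alpha)$ follows.
\end{proof}

\section*{Conclusion}

The absence of ghost forces and the correct critical strain do not make an energy suitable for the splitting iteration. The QNL energy has both properties, yet in the model chain its splitting diverges on an interval of subcritical strains that does not disappear as $N$ and $K$ grow. Damping and symmetric blending cannot produce a uniform rate. A uniform rate is obtained once the interface energy exerts no force on the continuum atoms whose strain jumps are seen by the atomistic equations. For next-nearest neighbor interactions, this requires changing one term at each interface, and the linearized iteration then has spectral radius less than $1/4$ up to the critical strain.

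Our results are one-dimensional and do not include coarsening. The nonlinear theorem is local, and the finite range theorem concerns the linearized, damped iteration. We do not know whether a local interface energy with the same decoupling property exists in higher dimensions.

\end{document}
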